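# A Converse Small-Gain Theorem for Memoryless Perturbations and the Conservatism of Lyapunov–Krasovskii Functionals of Robust Type

Claude

*Autonomous unpublished manuscript*

**Abstract—**Lyapunov–Krasovskii functionals of robust type prove stability under nonlinear perturbations whose linear norm bound lies below the reciprocal of an $H_\infty$-norm. This article determines how far that bound can be from the true margin.

The main result is a converse small-gain theorem for plants of finite or infinite order with an exponentially decaying impulse response. If a scalar channel $g$ has at most $N\ge1$ resonances, a memoryless perturbation with norm bound $O(N)/\|g\|_\infty$ sustains periodic solutions. The implied constant is absolute, though large, and the order $N$ is optimal. The perturbation can always be a periodic linear gain. It can instead be time-invariant if the plant has three linearly independent outputs.

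The result is applied to systems with one delay $h$, full-rank output matrices, and a perturbation that is not confined to a scalar subsystem. In each fixed dimension $n\ge2$, the worst-case ratio of the true margin to the robust-type bound has the exact order $1+h(\|A_0\|+\|A_1\|)$. If the $H_\infty$-norm diverges at a nonresonant point of the stability boundary, the ratio is asymptotically at most $\pi/2$. For complete-type functionals, the corresponding ratio is unbounded even for a fixed delay, bounded matrices, and optimal weights.

## I. Introduction

This article concerns the accuracy of Lyapunov-based robustness bounds for time-delay systems. Such a bound is a number $\gamma$ for which every memoryless term with $\|a(\zeta)\|\le\gamma\|\zeta\|$ may be added to a stable linear system. The usual bounds come from Lyapunov–Krasovskii (LK) functionals of complete type [2], [3] and tend to be small. Scholl [1] introduced LK functionals of robust type and proved that they reach the small-gain bound $1/\|G\|_\infty$. An example in [1] compares the two classes with each other. Their distance from the true margin is left open.

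For complex or dynamic perturbations, the small-gain bound is exact [4]. For real memoryless ones, it is not. The real stability radius [5] bounds the true margin from above, but it can exceed $1/\|G\|_\infty$ by any factor, already for a damped oscillator. Exact criteria for time-varying perturbations involve unknown nonquadratic Lyapunov functions [6].

Megretski [7] asked whether the circle criterion, which contains the small-gain bound (see, e.g., [9]), is accurate up to a universal factor. He formulated a corresponding problem for circulant matrices, which Rump [8] answered in the negative. A converse must therefore depend on some property of the plant. For time-delay systems, this property cannot be the order, which is infinite.

The present article shows that the number of resonances in the Bode magnitude plot is such a property.

- The small-gain bound is exact up to an absolute constant times that number (Thm. 6.1), and this order is optimal (Prop. 8.1). The time-invariant version needs three independent outputs.
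- Under the rank conditions (4) below, the robust-type bound is within a factor $\kappa_n(1+h(\|A_0\|+\|A_1\|))$ of the true margin (Thm. 7.3). The constant depends only on the dimension $n$. Linear growth in $h$ occurs already for $n=2$.
- Under the same conditions, the factor is asymptotically at most $\pi/2$ if $\|G\|_\infty$ diverges at a nonresonant point of the stability boundary (Thm. 7.4).
- No choice of weights gives complete-type functionals a guarantee like Thm. 7.3 (Prop. 8.2).

To the best of my knowledge, no converse of this kind has been available. The absolute constants are not optimized, and $\kappa_n$ is not explicit.

The main obstacle is a zero crossing. A sinusoid at the peak frequency is strongly amplified, but a memoryless perturbation must vanish whenever its argument does. The input must therefore be cut off near the zeros of the output. This creates higher harmonics, which may be amplified just as strongly.

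Describing-function arguments exclude that effect by a filter hypothesis [10]. Here the critical harmonics are cancelled instead, by a Neumann series as in Donoho and Stark [11]. Kolmogorov's weak-type argument [12] shows that there are few of them. General position, as in [13], then turns the oscillation into an orbit of a time-invariant system.

*Structure.* Sec. II states the problem and Sec. III introduces the two central notions. Secs. IV and V provide the estimates for the converse theorem in Sec. VI. Sec. VII treats time-delay systems, Sec. VIII gives examples, and Sec. IX concludes.

*Notation.* The Euclidean and the spectral norm are $\|\cdot\|$. For a transfer function, $\|G\|_\infty=\max_{\omega\ge0}\|G(\mathrm i\omega)\|$. The state is $x_t(\theta)=x(t+\theta)$, $\theta\in[-h,0]$. A $2\pi$-periodic function is expanded as $\sum_k\hat u_k\mathrm e^{\mathrm ik\theta}$, and $\operatorname{supp}u$ is its closed support. The unit vectors are $e_i$.

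## II. Problem statement and preliminaries

As in [1], consider

$$\dot x(t)=A_0x(t)+A_1x(t-h)-B\,a(\mathcal Cx_t),\qquad \mathcal C\phi=\begin{bmatrix}C_1\phi(-h)\\ C_0\phi(0)\end{bmatrix},\tag{1}$$

with real matrices, $x(t)\in\mathbb R^n$, and $h>0$. The perturbation $a\colon\mathbb R^p\to\mathbb R^m$ is Lipschitz on bounded sets. It is said to have *slope* $\gamma$ if

$$\|a(\zeta)\|\le\gamma\|\zeta\|\quad\text{for all }\zeta.\tag{2}$$

Its Lipschitz constants are not restricted. The nominal system ($a=0$) is always assumed to be asymptotically stable. Put $L=\|A_0\|+\|A_1\|$ and

$$G(s)=\begin{bmatrix}C_1\mathrm e^{-sh}\\ C_0\end{bmatrix}H(s),\qquad H(s)=(sI-A_0-\mathrm e^{-sh}A_1)^{-1}B.\tag{3}$$

The results on time-invariant perturbations of (1) assume

$$\operatorname{rank}C_0=\operatorname{rank}C_1=n,\qquad \operatorname{rank}\,[B,\ A_0B,\ A_1B]\ge2.\tag{4}$$

The first condition is the one used in [1]. The second excludes perturbations that act only on a one-dimensional invariant subspace.

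**Theorem 2.1 (Robust-type bound [1]).** Let $\operatorname{rank}C_0=\operatorname{rank}C_1=n$ and $\gamma<\gamma_{\max}:=1/\|G\|_\infty$. Then an LK functional of robust type proves global asymptotic stability of (1) for every $a$ of slope $\gamma$. The defining equation of these functionals has no solution for a parameter above $\gamma_{\max}$.

The *true margin* $\gamma_*$ is the supremum of all $\gamma$ for which (1) is globally asymptotically stable for every $a$ of slope $\gamma$. The objective is to bound $\gamma_*/\gamma_{\max}$.

Most of the argument applies to a larger class. A *stable plant* is the Laplace transform $G\neq0$ of a function $\mathcal G\colon[0,\infty)\to\mathbb R^{p\times m}$ with $\int_0^\infty\mathrm e^{\varepsilon t}\|\mathcal G(t)\|\,\mathrm dt<\infty$ for some $\varepsilon>0$. It is holomorphic near the closed right half-plane and tends to zero there as $|s|\to\infty$. Every nonzero transfer function (3) is a stable plant [15].

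**Definition 2.2 (Oscillation thresholds).** Let $\gamma_{\rm per}$ be the infimum of the slopes of all $a$ for which

$$\zeta(t)=\int_0^\infty\mathcal G(\tau)u(t-\tau)\,\mathrm d\tau,\qquad u(t)=-a(\zeta(t)),\qquad t\in\mathbb R,\tag{5}$$

has nonzero periodic solutions of arbitrarily small amplitude. Constant solutions count as periodic. Define $\gamma_{\rm tv}$ in the same way for $u(t)=\Delta(t)\zeta(t)$, where $\Delta$ is real, continuous, and periodic, and the slope is $\max_t\|\Delta(t)\|$.

By Parseval's identity, both thresholds are at least $1/\|G\|_\infty$. For the plant (3), periodic solutions of (5) give periodic solutions of (1) that accumulate at zero. These exclude even local asymptotic stability. Hence, under (4),

$$\gamma_{\max}\le\gamma_*\le\gamma_{\rm per}.\tag{6}$$

Time-invariant perturbations will be constructed under the following condition.

**(R)** At least three rows of $G$ are linearly independent over $\mathbb R$, as functions of $s$.

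**Lemma 2.3 (Independent outputs).** For the plant (3), condition (4) implies (R).

*Proof.* Let $\mathcal R$ be the real span of the rows of $H$. Suppose $\nu^\top H\equiv0$ for some $\nu\in\mathbb R^n$. Since $s$ and $\mathrm e^{-sh}$ satisfy no polynomial relation, $\nu^\top(sI-A_0-zA_1)^{-1}B$ vanishes identically in $(s,z)$. Expansion at $s=\infty$ gives $\nu^\top[B,A_0B,A_1B]=0$. Thus $\dim\mathcal R\ge2$.

The rows of $G$ span $\mathcal R+\mathrm e^{-sh}\mathcal R$. If this space were $\mathcal R$, the Cayley–Hamilton theorem would give a nonzero polynomial in $\mathrm e^{-sh}$ that annihilates $\mathcal R$. That is impossible. ∎

## III. Definition of resonances and strict oscillations

A *channel* of $G$ is a nonzero scalar function $g=\eta^\top G\xi$ with real unit vectors $\eta,\xi$. At a peak frequency, the real or the imaginary part of $G(\mathrm i\omega)$ has norm at least $\|G\|_\infty/2$. Thus some channel satisfies

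$$\|g\|_\infty\ge\tfrac12\|G\|_\infty.\tag{7}$$

**Definition 3.1 (Resonance).** An interval $(\nu_1,\nu_2)$ with $0\le\nu_1<\nu_2<\infty$ is a *resonance* of $g$ if

$$\max_{\nu_1\le\nu\le\nu_2}|g(\mathrm i\nu)|>2\max\{|g(\mathrm i\nu_1)|,|g(\mathrm i\nu_2)|\}.$$

The left-hand side is its *height*. Counts of resonances always refer to pairwise disjoint ones.

Small ripples in the Bode plot are therefore not counted.

Given $\omega>0$ and a $2\pi$-periodic function $u$, write

$$\zeta_u(\theta)=\int_0^\infty\mathcal G(\tau)\,u(\theta-\omega\tau)\,\mathrm d\tau.$$

Then $\zeta_u(\omega t)$ is the response to $u(\omega t)$, and $\zeta_u$ has the Fourier coefficients $G(\mathrm ik\omega)\hat u_k$.

**Definition 3.2 (Strict oscillation).** A pair $(\omega,u)$ with a nonzero $2\pi$-periodic $u\in C^2(\mathbb R,\mathbb R^m)$ is a *strict oscillation of slope* $\gamma$ if

- $\|u(\theta)\|<\gamma\|\zeta_u(\theta)\|$ for all $\theta\in\operatorname{supp}u$, and
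- $\zeta_u$ and $\zeta_u'$ have no common zero.

In particular, $u$ vanishes in a neighborhood of each zero of $\zeta_u$.

**Lemma 3.3 (Realization).** If a strict oscillation of slope $\gamma$ exists, then $\gamma_{\rm tv}\le\gamma$. If (R) holds, then also $\gamma_{\rm per}\le\gamma$.

*Proof.* For the first claim, take $\Delta=u\zeta_u^\top/\|\zeta_u\|^2$, extended by zero and evaluated at $\theta=\omega t$. For the second, see Appendix A. ∎

## IV. Oscillations in the presence of few large harmonics

The next lemma replaces the filter hypothesis. It allows $M$ harmonics to be arbitrarily large, wherever they are located.

**Lemma 4.1 (Cancellation of harmonics).** Let $g$ be a channel, $\omega>0$, and $K=|g(\mathrm i\omega)|>0$. For an integer $M\ge1$, put

$$b=\frac1{32M},\qquad\Lambda=\frac{Kb}{64}.$$

Suppose that the set

$$S=\{k\ge1\text{ odd}:\ |g(\mathrm ik\omega)|>\Lambda(1+bk)^2\}\tag{8}$$

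has at most $M$ elements. Then a strict oscillation of slope $128M/K$ exists.

*Proof.* Note that $1\in S$. For periodic scalar functions, use the norm

$$\|f\|_{\mathcal A}=\sum_k w_k|\hat f_k|,\qquad w_k=(1+b|k|)^3.$$

It is submultiplicative because $w_{k+l}\le w_kw_l$.

*The cutoff.* Convolve the indicator function of $[-5b,5b]$ four times with the uniform probability density on $[-b,b]$. Let $\beta$ be the sum of the translates of the result by all multiples of $\pi$. Then $\beta\in C^3$, $0\le\beta\le1$, and $\beta=1$ within distance $b$ of $\pi\mathbb Z$. Its odd Fourier coefficients vanish. For even $k$ and $x=b|k|$,

$$\hat\beta_k=\frac{2b}{\pi}\,\frac{\sin5x}{x}\Big(\frac{\sin x}{x}\Big)^4.$$

We have $(1+x)^3\min\{5,1/x\}\le9$ for $x\le1$, and $(1+x)^3x^{-5}\le8x^{-2}$ for $x\ge1$. Therefore

$$w_k|\hat\beta_k|\le6b\min\{1,x^{-2}\},\qquad\|\beta\|_{\mathcal A}\le6b\,(1+2/b)\le13.\tag{9}$$

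*The input.* Let $\Pi$ be the projection onto the harmonics $\pm k$, $k\in S$. By the first bound in (9), each weighted Fourier coefficient of a product $\beta q$ is at most $6b\|q\|_{\mathcal A}$. Hence

$$\|\Pi(\beta q)\|_{\mathcal A}\le12Mb\,\|q\|_{\mathcal A}=\tfrac38\|q\|_{\mathcal A}.$$

Let $u_0(\theta)=\sin(\theta-\arg g(\mathrm i\omega))$. By a Neumann series, the equation $q=u_0+\Pi(\beta q)$ has a real solution in the range of $\Pi$, with $\|q\|_{\mathcal A}\le\frac85(1+b)^3<2$. Define

$$u=(1-\beta)q=u_0-(I-\Pi)(\beta q).\tag{10}$$

The first expression shows that $|u|<2$ and that $u$ vanishes within distance $b$ of $\pi\mathbb Z$. The second shows that $u-u_0$ contains only odd harmonics outside $\pm S$. In particular, $u\ne0$.

*The output.* Apply the input $\xi u$, and let $y=\eta^\top\zeta_{\xi u}$. Then $y(\theta)=K\sin\theta+e(\theta)$, where (8)–(10) give

$$|e(\theta)|+b|e'(\theta)|\le\Lambda\|\beta q\|_{\mathcal A}\le26\Lambda<0.41\,Kb.$$

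On $\operatorname{supp}u$, we have $|\sin\theta|\ge\sin b>0.99\,b$. There, $|y|>Kb/2$ and

$$|u|<\frac4{Kb}|y|\le\frac{128M}{K}\|\zeta_{\xi u}\|.$$

At a zero of $y$, we have $|\sin\theta|<b$, and hence $|y'|\ge K(|\cos\theta|-0.41)>0$. Thus $(\omega,\xi u)$ is a strict oscillation. ∎

## V. Upper bound on the frequencies with a large gain

The absence of oscillations under constant gains does not bound $\|g\|_\infty$. It does force the frequencies with a large gain to be sparse.

**Lemma 5.1 (Sparsity).** Let $g$ be a channel and $0<\gamma<\gamma_{\rm per}$. Then $\gamma g$ takes no value in $\Sigma=(-\infty,-1]\cup[1,\infty)$ on $\operatorname{Re}s\ge0$. Moreover, for all $R,\lambda>0$,

$$\operatorname{meas}\{\nu\in[0,R]:\gamma|g(\mathrm i\nu)|>\lambda\}\le\frac{2\pi R}{\lambda}.\tag{11}$$

The same holds for $0<\gamma<\gamma_{\rm tv}$.

*Proof.* If $\gamma g(\mathrm i\nu)\in\Sigma$, put $\delta=1/g(\mathrm i\nu)\in[-\gamma,\gamma]$. The constant feedback $u=\delta\,\xi\eta^\top\zeta$ then sustains all multiples of $u(t)=\xi\cos\nu t$, a contradiction.

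The image under $\gamma g$ of the closed half-plane, including $\infty$, is compact. By the open mapping theorem, its boundary is contained in the image of $\mathrm i\mathbb R\cup\{\infty\}$. The two rays of $\Sigma$ are connected and unbounded, and they miss this boundary. Hence they miss the image.

Consequently, the principal square root $f=(1-\gamma^2g^2)^{1/2}$ is holomorphic with $\operatorname{Re}f>0$. Since $g(R)$ is real, $0<f(R)\le1$.

For $\lambda\le1$, (11) is trivial. For $\lambda>1$, consider the bounded harmonic function

$$\psi=\operatorname{Re}\frac{f}{f+\lambda-1}\ge0.$$

It satisfies $\psi(R)\le1/\lambda$. Moreover, $\psi\ge\frac12$ wherever $|f|\ge\lambda-1$, which holds wherever $\gamma|g|>\lambda$. The Poisson kernel for the point $R$ is at least $1/(2\pi R)$ on $[-R,R]$, and $|g(\mathrm i\nu)|$ is even. The Poisson formula now gives (11). ∎

## VI. A converse small-gain result

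**Theorem 6.1 (Converse small-gain statement).** Let $G$ be a stable plant that satisfies (R), let $g$ be a channel, and let $N\ge1$ be an integer. If $g$ has at most $N$ resonances of height above $2^{-12}\|g\|_\infty/N$, then

$$\gamma_{\rm per}\le\frac{2^{24}N}{\|g\|_\infty}.\tag{12}$$

In particular, if a channel satisfying (7) has at most $N$ resonances in total, then

$$\frac1{\|G\|_\infty}\le\gamma_{\rm per}\le\frac{2^{25}N}{\|G\|_\infty}.$$

Both statements hold for $\gamma_{\rm tv}$ without (R).

*Proof.* Put $K=\|g\|_\infty$ and $\gamma=2^{24}N/K$, and suppose $\gamma<\gamma_{\rm per}$. Choose $\omega\ge0$ with $|g(\mathrm i\omega)|=K$. Since $g(0)$ is real, Lem. 5.1 implies $\omega>0$.

We apply Lem. 4.1 with $M=2N$, so that $b=1/(64N)$ and $\Lambda=2^{-12}K/N$. To count the set $S$ from (8), consider for each $k\in S$ the two intervals

$$[(k-1)\omega,k\omega]\quad\text{and}\quad[k\omega,(k+1)\omega].$$

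Intervals that belong to different odd $k$ do not overlap.

*First case: both intervals contain a point where $|g|<\frac12|g(\mathrm ik\omega)|$.* These two points bound a resonance of height above $\Lambda$. By assumption, this happens for at most $N$ values of $k$.

*Second case: $|g|\ge\frac12|g(\mathrm ik\omega)|$ throughout one of the intervals.* Group these $k$ according to $2^j\le1+bk<2^{j+1}$, $j\ge0$. The intervals of group $j$ have length $\omega$ and lie in $[0,2^{j+1}\omega/b]$. On them, $|g|>\frac12 4^j\Lambda$. By (11), the group has at most $8\pi2^{-j}/(b\gamma\Lambda)$ members. The total number is thus at most

$$\frac{16\pi}{b\gamma\Lambda}=\frac{2^{22}\pi N^2}{\gamma K}=\frac\pi4N.$$

Altogether, $|S|\le2N$. Lem. 4.1 and Lem. 3.3 give $\gamma_{\rm per}\le256N/K<\gamma$, a contradiction. The proof for $\gamma_{\rm tv}$ is the same. ∎

**Remark 6.2 (What a large gap requires).** Under (R), a channel has more than $N$ resonances of height above $2^{-12}\|g\|_\infty/N$ for *every* integer $1\le N<2^{-24}\gamma_{\rm per}\|g\|_\infty$. A large gap thus requires many resonances whose heights decrease no faster than $1/N$. Dead times and other stable all-pass factors in a channel do not change its resonances.

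**Remark 6.3 (Role of the output condition).** For time-invariant perturbations, (R) cannot simply be dropped. Consider $\ddot y+2\varepsilon\dot y+y=-a(y)$ with small $\varepsilon>0$. The plant has one output, one resonance, and $\|G\|_\infty\ge1/(2\varepsilon)$. The energy balance excludes nonconstant periodic solutions, so $\gamma_{\rm per}\ge1$. The case of exactly two independent outputs is not settled here.

## VII. The conservatism of LK functionals of robust type

Every channel of (3) has the form

$$g(s)=\frac{P(s,\mathrm e^{-sh})}{Q(s,\mathrm e^{-sh})},\qquad Q(s,z)=\det(sI-A_0-zA_1),\tag{13}$$

where $P$ is a real polynomial of degree at most $n-1$ in $s$ and at most $n$ in $z$. Such a function can have infinitely many resonances. The next two lemmas bound the number of those that matter.

**Lemma 7.1 (Critical points).** The function $\nu\mapsto|g(\mathrm i\nu)|^2$ has at most $(4n+1)^2+2nhR/\pi$ critical points in $[0,R]$.

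*Proof.* We use the following bound [14, Part III, Problem 206.2]. Consider a nonzero function $\sum_{j=1}^lp_j(s)\mathrm e^{\lambda_js}$ with real $\lambda_1<\dots<\lambda_l$ and polynomials $p_j$ of degree below $d$. It has at most $ld+(\lambda_l-\lambda_1)R/(2\pi)$ zeros in the strip $0\le\operatorname{Im}s\le R$.

Write $g(s)g(-s)=U(s)/W(s)$ according to (13). The critical points are zeros of $U'W-UW'$. This function is nonzero because $|g(\mathrm i\nu)|$ is not constant. Its exponents lie in $\{-2nh,\dots,2nh\}$, and its polynomial coefficients have degree at most $4n$. ∎

**Lemma 7.2 (High frequencies).** There is a constant $c_n$, depending only on $n$, with the following property. If $\gamma>0$ and $\gamma g$ omits $\Sigma$ on $\operatorname{Re}s\ge0$, then $\gamma|g(\mathrm i\nu)|\le c_n$ for all $\nu\ge2(L+1/h)$.

*Proof.* See Appendix B. ∎

**Theorem 7.3 (Exact order of the conservatism).** For each $n\ge2$, there is a constant $\kappa_n$ such that every system (1) of dimension $n$ that satisfies (4) obeys

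$$\gamma_{\max}\le\gamma_*\le\gamma_{\rm per}\le\kappa_n(1+hL)\,\gamma_{\max}.\tag{14}$$

For $\varrho>0$, let $\mathcal W_n(\varrho)$ be the supremum of $\gamma_*/\gamma_{\max}$ over all such systems with $hL\le\varrho$. Then

$$\tfrac1{40}(1+\varrho)\le\mathcal W_n(\varrho)\le\kappa_n(1+\varrho).\tag{15}$$

The upper bound in (14) holds for $\gamma_{\rm tv}$ whenever $G\ne0$, without (4).

*Proof.* Choose a channel with (7), and let $0<\gamma<\gamma_{\rm per}$. Put

$$N=\big\lceil(4n+1)^2+4n(1+hL)/\pi\big\rceil\le28n^2(1+hL).$$

The height of a resonance is attained at an interior critical point. By Lem. 5.1 and Lem. 7.2, this point lies below $2(L+1/h)$ if the height exceeds $c_n/\gamma$. By Lem. 7.1, there are at most $N$ such resonances.

If $c_n/\gamma\le2^{-12}\|g\|_\infty/N$, then Lem. 2.3 and Thm. 6.1 yield $\gamma\|g\|_\infty\le2^{24}N$. Otherwise, $\gamma\|g\|_\infty<2^{12}c_nN$. In both cases,

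$$\gamma\|G\|_\infty\le2N\max\{2^{24},2^{12}c_n\}.$$

Together with (6), this proves (14). The argument for $\gamma_{\rm tv}$ is identical.

For $\varrho<16$, the lower bound in (15) follows from (6). For $\varrho\ge16$, it follows from Prop. 8.1 below with $h=\varrho/4$. ∎

The bound (14) is uniform up to the stability boundary. Under a nonresonance condition, a small explicit constant is available there.

**Theorem 7.4 (Near the stability boundary).** Fix $B,C_0,C_1$. Consider a sequence of systems (1) that satisfy (4), with transfer functions $G_j$ and $\|G_j\|_\infty\to\infty$. Let their parameters $(A_0,A_1,h)$ converge to those of a limit system with a positive delay. Assume that there are no $\nu\ge0$ and odd $k\ge3$ for which both $\mathrm i\nu$ and $\mathrm ik\nu$ are characteristic roots of the limit system. Then

$$\limsup_{j\to\infty}\frac{\gamma_{*,j}}{\gamma_{\max,j}}\le\limsup_{j\to\infty}\frac{\gamma_{{\rm per},j}}{\gamma_{\max,j}}\le\frac\pi2.$$

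The last bound holds for $\gamma_{\rm tv}$ without (4).

*Proof.* It suffices to show that every subsequence has a further subsequence along which the bound holds. Let $\omega_j\ge0$ be peak frequencies. The functions $G_j(\mathrm i\nu)$ are $O(1/\nu)$ as $\nu\to\infty$, uniformly in $j$. We may therefore assume

$$\omega_j\to\omega_0,\qquad G_j(\mathrm i\omega_j)/\|G_j\|_\infty\to\Gamma,\qquad\|\Gamma\|=1.$$

Since $\|G_j\|_\infty\to\infty$, the point $\mathrm i\omega_0$ is a root of the limit system. By the nonresonance assumption, $\omega_0>0$, and $\|G_j(\mathrm ik\omega_j)\|$ is bounded uniformly in odd $k\ge3$ and large $j$.

Choose complex unit vectors with $\Gamma\xi=\eta$, and let $y(\theta)=\operatorname{Re}(\eta\mathrm e^{\mathrm i\theta})$. Fix $\alpha>\pi/2$. Consider the smooth functions $u$ with $u(\theta+\pi)=-u(\theta)$ and $\|u\|<\alpha\|y\|$ on $\operatorname{supp}u$. Their coefficients $2\hat u_1$ form a convex subset of $\mathbb C^m$. Its support function in a unit direction $\chi$ is

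$$\frac\alpha\pi\int_0^{2\pi}\|\operatorname{Re}(\eta\mathrm e^{\mathrm i\theta})\|\,\|\operatorname{Re}(\chi\mathrm e^{\mathrm i\theta})\|\,\mathrm d\theta.\tag{16}$$

By Jensen's inequality, $\|\operatorname{Re}(\eta\mathrm e^{\mathrm i\theta})\|\ge\sum_l|\eta_l|^2|\cos(\theta+\arg\eta_l)|$, and likewise for $\chi$. Furthermore,

$$\int_0^{2\pi}|\cos\theta\cos(\theta+\varphi)|\,\mathrm d\theta=\frac12\int_0^{2\pi}|\cos\theta+\cos\varphi|\,\mathrm d\theta\ge2.$$

Thus (16) is at least $2\alpha/\pi>1$, so the convex set contains the closed unit ball. Choose $u$ with $2\hat u_1=\xi$.

The responses $\zeta_u/\|G_j\|_\infty$ of $G_j$ at the frequencies $\omega_j$ converge to $y$ in $C^1$. The functions $y$ and $y'$ have no common zero. For large $j$, the pair $(\omega_j,u)$ is therefore a strict oscillation of slope $\alpha/\|G_j\|_\infty$. Lem. 2.3 and Lem. 3.3 complete the proof. ∎

## VIII. Examples

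The first example shows that the orders in Thm. 6.1 and Thm. 7.3 are attained.

**Proposition 8.1 (Linear growth in the delay).** Let $n\ge2$, $h\ge4$, $\sigma=h^{-2}$, and $\varepsilon=\sigma/(2n)$. In (1), take

$$A_0=-(1+\sigma)I+e_2e_1^\top,\qquad A_1=-e_1e_2^\top,\qquad B=e_2,\qquad C_1=\varepsilon I.$$

Let $C_0$ have the rows $(e_1-e_2)^\top,\varepsilon e_2^\top,\dots,\varepsilon e_n^\top$. Then (4) holds, $L\le4$, and $\gamma_*,\gamma_{\rm tv}\ge1$. The channel $g$ with output $x_1-x_2$ has at most $34h$ resonances and satisfies $\|g\|_\infty\ge h/8$. In particular, $\gamma_*/\gamma_{\max}\ge h/8$.

*Proof.* The statements about (4) and $L$ are immediate.

*Stability.* Let $|\cdot|_\infty$ be the maximum norm. We allow any continuous input $u$ in place of $-a(\mathcal Cx_t)$ that satisfies $|u|\le\|\mathcal Cx_t\|$. Then

$$|u|\le|x_1-x_2|+\tfrac\sigma2\max\{|x(t)|_\infty,|x(t-h)|_\infty\}.$$

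Choose $\mu>0$ with $\mathrm e^{\mu h}+\mu<1+\sigma$ and $\frac\sigma2\mathrm e^{\mu h}+\mu<\sigma$. Let $R$ exceed $|x|_\infty$ on $[-h,0]$. Suppose there is a first time $t>0$ at which $|x_i(t)|=\rho:=R\mathrm e^{-\mu t}$ for some $i$. At that time, $\frac{\mathrm d}{\mathrm dt}|x_i|\ge-\mu\rho$.

If $i\ne2$, then $\frac{\mathrm d}{\mathrm dt}|x_i|\le(\mathrm e^{\mu h}-1-\sigma)\rho<-\mu\rho$. If $i=2$, then $|x_1|\le|x_2|$, and

$$\tfrac{\mathrm d}{\mathrm dt}|x_2|\le-|x_1-x_2|-\sigma\rho+|u|\le\big(\tfrac\sigma2\mathrm e^{\mu h}-\sigma\big)\rho<-\mu\rho.$$

Both cases are contradictory. Hence $|x(t)|_\infty<R\mathrm e^{-\mu t}$ for all $t\ge0$. This covers the nominal system and proves $\gamma_*,\gamma_{\rm tv}\ge1$.

*Peak value.* With $\lambda=s+1+\sigma$,

$$g(s)=-\frac{\lambda+\mathrm e^{-sh}}{\lambda^2+\mathrm e^{-sh}}.$$

For $s=\mathrm i\omega$ with $\omega>0$, write $\lambda=r\mathrm e^{\mathrm i\varphi}$, where $0<\varphi<\omega$. The equation $\omega h+2\varphi=\pi$ has a solution $\omega\in[\pi/(h+2),\pi/h]$. There, $r^2-1\le12/h^2$, $r\le1.33$, and $\omega\ge2.09/h$. Consequently,

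$$|g(\mathrm i\omega)|=\frac{|r-\mathrm e^{\mathrm i\varphi}|}{r^2-1}\ge\frac{\omega}{r(r^2-1)}\ge\frac h8.$$

*Number of resonances.* At every frequency, $(r-1)/(r^2+1)\le|g|\le1/(r-1)$, and $r$ increases with the frequency. For $r\ge10$, the ratio of these two bounds is below $2$. Hence no resonance has $\nu_1\ge10$. All but one member of a disjoint family therefore lie in $(0,10)$. Since $g$ does not depend on $n$, Lem. 7.1 applies with $n=2$. It gives at most $82+13h\le34h$ resonances. ∎

The second example concerns complete-type functionals [3]. For weights $Q_0,Q_1,Q_2\succ0$, put

$$W(\phi)=\phi^\top(0)Q_0\phi(0)+\phi^\top(-h)Q_1\phi(-h)+\int_{-h}^0\phi^\top Q_2\,\phi\,\mathrm d\theta.$$

The functional is $V(\phi)=\int_0^\infty W(x_t)\,\mathrm dt$, evaluated along the nominal solution with $x_0=\phi$. It is the sum of $\phi^\top(0)P_{\rm xx}\phi(0)$ and integral terms with bounded kernels. Its derivative along (1) is

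$$-W(\phi)-2v^\top(\phi)B\,a(\mathcal C\phi),\qquad v(\phi)=P_{\rm xx}\phi(0)+\int_{-h}^0P_{\rm xz}(\theta)\phi(\theta)\,\mathrm d\theta,\tag{17}$$

with a bounded kernel $P_{\rm xz}$; see [3, Lem. 2.14] and [1, Sec. IV].

Let $\gamma_{\rm ct}$ be the supremum of all $\gamma$ for which some choice of weights makes (17) nonpositive for all $\phi$ and all $a$ of slope $\gamma$. This definition involves no estimate of (17), so $\gamma_{\rm ct}$ is the limit of the class itself.

**Proposition 8.2 (Complete-type functionals).** Let $n\ge1$, $h=1$, $0<\varepsilon\le1$, and

$$A_0=(1-\varepsilon)I,\qquad A_1=-\mathrm e^{-\varepsilon}I,\qquad B=C_0=C_1=I.$$

The nominal system is asymptotically stable, $L\le2$, and, with an absolute constant $c>0$,

$$\gamma_{\rm ct}\le\tfrac12\varepsilon^3,\qquad\gamma_*\ge\gamma_{\max}\ge c\,\varepsilon^2.$$

Thus $\gamma_*/\gamma_{\rm ct}\to\infty$ as $\varepsilon\to0$. For $n\ge2$, the ratio $\gamma_*/\gamma_{\max}$ stays bounded by Thm. 7.3.

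*Proof.* We have $H(s)=I/D(s+\varepsilon)$, where

$$D(z)=z-1+\mathrm e^{-z}=z^2\int_0^1(1-t)\mathrm e^{-zt}\,\mathrm dt.$$

If $D(\mu+\mathrm i\nu)=0$ with $\mu\ge0$, then $\nu=\mathrm e^{-\mu}\sin\nu$. This forces $\nu=0$ and then $\mu=0$, which proves stability.

The zero at the origin is double, and $|D(z)|\ge|z|-2$ on $\operatorname{Re}z\ge0$. On that half-plane, therefore,

$$c'\min\{1,|z|^2\}\le|D(z)|\le|z|^2/2$$

for some $c'>0$. The lower bound gives $\gamma_{\max}\ge c\,\varepsilon^2$. By the upper bound, the scalar fundamental solution $X$ satisfies

$$\|X\|_{L_2}^2\ge\frac1{2\pi}\int_{\mathbb R}\frac{4\,\mathrm d\nu}{(\varepsilon^2+\nu^2)^2}=\varepsilon^{-3}.$$

Take $\phi_j(\theta)=\max\{0,1+j\theta\}\,e_1$ and let $j\to\infty$. The nominal solutions converge to $Xe_1$ in $L_2$. Hence

$$e_1^\top P_{\rm xx}e_1=\lim_jV(\phi_j)=\|X\|_{L_2}^2\,e_1^\top(Q_0+Q_1+Q_2)e_1\ge\varepsilon^{-3}e_1^\top Q_0e_1.$$

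For the added term $\gamma x(t)$, which has slope $\gamma$, the expression (17) tends to $e_1^\top(2\gamma P_{\rm xx}-Q_0)e_1$. Nonpositivity requires $\gamma\le\varepsilon^3/2$. ∎

## IX. Conclusion

For stable plants with three independent outputs, the small-gain bound misses the margin for time-invariant memoryless perturbations by at most an absolute constant times $N$. Here $N\ge1$ bounds the number of resonances of a channel satisfying (7). For time-varying perturbations, the output condition is not needed.

Under (4), LK functionals of robust type therefore come with an accuracy guarantee that complete-type functionals lack. In fixed dimension, its worst case is linear in $1+hL$. The best dependence on $n$, small absolute constants, and time-invariant perturbations with exactly two independent arguments remain open.

## Appendix

### A. Proof of Lemma 3.3

Let $G_0,G_1,\dots$ be the Taylor coefficients of $G$ at zero, which are real. Let $\mathcal E\subseteq\mathbb R^p$ be the span of their columns. Its orthogonal complement consists of the vectors $\nu$ with $\nu^\top G\equiv0$. Thus every response takes values in $\mathcal E$, and $r:=\dim\mathcal E\ge3$ by (R).

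*1) Choice of the frequency.* Choose $d$ such that the columns of $G_0,\dots,G_{d-1}$ span $\mathcal E$. Fix a set $\mathcal P$ of $d+1$ primes. For each subset $\mathcal P'$ with $d$ elements, consider the real matrix

$$\big[\operatorname{Re}G(\mathrm ik\omega),\ \operatorname{Im}G(\mathrm ik\omega)\big]_{k\in\mathcal P'}.\tag{18}$$

Its complex column space contains the columns of the divided differences of $G$ at the points $\mathrm ik\omega$. These tend to $G_0,\dots,G_{d-1}$ as $\omega\to0$. Hence (18) has rank $r$ for small $\omega>0$. By analyticity, it has rank $r$ for all $\omega$ outside a discrete set.

For fixed $u$, the response $\zeta_u$ depends continuously on $\omega$ in the $C^1$-norm. A small change of $\omega$ therefore preserves Def. 3.2, and we may assume that all matrices (18) have rank $r$.

Let $\mathcal V$ be the space of $\mathbb R^m$-valued trigonometric polynomials with harmonics in $\pm\mathcal P$. If $\theta\ne\vartheta$ modulo $2\pi$, then $\mathrm e^{\mathrm ik\theta}=\mathrm e^{\mathrm ik\vartheta}$ holds for at most one prime $k$. Consequently, each of the linear maps

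$$v\mapsto\zeta_v(\theta),\qquad v\mapsto\zeta_v'(\theta),\qquad v\mapsto\zeta_v(\theta)-\zeta_v(\vartheta)\tag{19}$$

maps $\mathcal V$ onto $\mathcal E$.

*2) Removal of the zeros.* The function $\zeta_u$ has finitely many zeros $\theta_l$ per period. They lie outside $\operatorname{supp}u$ and satisfy $\zeta_u'(\theta_l)\ne0$.

Multiply the elements of $\mathcal V$ by a smooth periodic cutoff with values in $[0,1]$. Let it vanish near all $\theta_l$ and equal one outside slightly larger neighborhoods. Since $\mathcal G$ is integrable, the maps $v\mapsto\zeta_v(\theta_l)$ remain onto $\mathcal E$ if these neighborhoods are small enough. A vector space over $\mathbb R$ is not a finite union of proper subspaces. Hence one such $v$ makes $\zeta_v(\theta_l)$ and $\zeta_u'(\theta_l)$ linearly independent for every $l$.

Near $\theta_l$,

$$\zeta_{u+\epsilon v}(\theta)=(\theta-\theta_l)\zeta_u'(\theta_l)+\epsilon\zeta_v(\theta_l)+o(|\theta-\theta_l|+\epsilon).$$

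For small $\epsilon>0$, this response has no zero in a fixed neighborhood of $\theta_l$ on which $u+\epsilon v=0$. Outside these neighborhoods, $\|u\|<\gamma\|\zeta_u\|$ holds with a uniform gap. After replacing $u$ by $u+\epsilon v$, we therefore have

$$\|u(\theta)\|<\gamma\|\zeta_u(\theta)\|\quad\text{for all }\theta.\tag{20}$$

*3) General position.* By the surjectivity in (19), the set

$$\{(\theta,\vartheta,v):\ \theta\ne\vartheta\bmod2\pi,\ v\in\mathcal V,\ \zeta_{u+v}(\theta)=\zeta_{u+v}(\vartheta)\}$$

is a $C^1$-manifold of dimension $\dim\mathcal V+2-r<\dim\mathcal V$. Similarly, $\{(\theta,v):\zeta_{u+v}'(\theta)=0\}$ is a $C^1$-manifold of dimension $\dim\mathcal V+1-r$. Their projections to $\mathcal V$ have measure zero.

Add to $u$ an element $v\in\mathcal V$ outside both projections, small enough to preserve (20). Then $\zeta_u$ is an injective $C^1$-immersion of the circle. Its inverse on the image curve is Lipschitz.

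*4) Construction of the perturbation.* The rule $\zeta_u(\theta)\mapsto-u(\theta)$ defines a Lipschitz map on the curve. Extend it componentwise to a Lipschitz map on $\mathbb R^p$. Project its value at $\zeta$ onto the ball of radius $\gamma\|\zeta\|$. By (20), the values on the curve are unchanged.

The curve avoids the origin. Multiply the map by a Lipschitz cutoff with values in $[0,1]$ that equals one on the curve and is supported in an annulus $0<r_1<\|\zeta\|<r_2$. Call the result $a_0$. With $\lambda=r_1/r_2$, put

$$a(\zeta)=\sum_{j\ge0}\lambda^ja_0(\lambda^{-j}\zeta).$$

The summands have disjoint supports and a common Lipschitz constant. Thus $a$ is Lipschitz and has slope $\gamma$. For every $j$, the input $\lambda^ju(\omega t)$ and its response solve (5). Hence $\gamma_{\rm per}\le\gamma$. ∎

### B. Proof of Lemma 7.2

Put $\ell=L+1/h$ and replace $g(s)$ by $\gamma g(\ell s)$. This preserves the form (13) and reduces the claim to the case $\gamma=1$, $L\le1$, $h\ge1$, and $\nu\ge2$.

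For $|s|>1$ and $|z|\le1$, we then have $|Q(s,z)|\ge(|s|-1)^n$. Let $\|P\|_1$ be the sum of the moduli of the coefficients of $P$. It follows that $|g(\mathrm i\nu)|\le2^n\|P\|_1$ for $\nu\ge2$. It suffices to bound $\|P\|_1$ in terms of $n$.

Suppose there is a sequence $g_j$, each omitting $\Sigma$, with $\mu_j=\|P_j\|_1\to\infty$. After passing to a subsequence,

$$P_j/\mu_j\to P\ne0,\qquad Q_j\to Q,\qquad h_j\to h\in[1,\infty].$$

For real $s>1$, the value $g_j(s)$ is real, so $|g_j(s)|<1$. Dividing by $\mu_j$ gives $P(s,\mathrm e^{-sh})=0$ for all $s>1$, where $\mathrm e^{-\infty}=0$. If $h<\infty$, this implies $P=0$, a contradiction.

If $h=\infty$, it implies $P(\cdot,0)\equiv0$. Choose $\nu>2$ with $P(\mathrm i\nu,\cdot)\not\equiv0$. The function $F(z)=P(\mathrm i\nu,z)/Q(\mathrm i\nu,z)$ is holomorphic and nonconstant on the unit disc, and $F(0)=0$. By the open mapping theorem, it takes a real value $w\ne0$ at some point $\mathrm e^{-\lambda_0}$ with $\operatorname{Re}\lambda_0>0$.

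Choose $\nu_j\in(2\pi/h_j)\mathbb Z$ with $\nu_j\to\nu$. Then

$$\mu_j^{-1}\,g_j(\mathrm i\nu_j+\lambda/h_j)\to F(\mathrm e^{-\lambda})$$

locally uniformly on $\operatorname{Re}\lambda>0$. By Hurwitz's theorem, $g_j$ takes the value $\mu_jw$ in the right half-plane for all large $j$. This value eventually lies in $\Sigma$, a contradiction. ∎
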